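# Exact Attack Thresholds and Minimax Regret for Stochastic Bandits When the Adversary Cannot See All of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic unbounded attack model, an adversary adds an arbitrary value to the reward with probability $\rho$ at each round. Known algorithms achieve logarithmic regret only when $\rho$ is at most of the order of the reward gap divided by the noise level. This restriction is necessary if the adversary sees the current reward exactly. This paper determines what happens when it does not.

Against an adaptive adversary that sees none of the current noise, we give one algorithm with $\mathcal O(\log T)$ pseudo-regret for every $\rho<1/2$, every gap, and every unknown symmetric noise law whose characteristic function is nonzero almost everywhere. The cost of a gap $\Delta$ is governed by the noise spectrum at the frequency $2\arcsin(\frac{\rho}{1-\rho})/\Delta$. For $K$ Gaussian arms of variance $\sigma^2$, the minimax regret is
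$$\Big(1-\frac1K\Big)\Big(2\arcsin\frac{\rho}{1-\rho}+o(1)\Big)\frac{\sigma T}{\sqrt{\log T}}.$$
A single algorithm, which is not told the noise law, attains this constant and the corresponding exact constants for Student, logistic and stable noise. When the adversary sees only a part of Gaussian noise, we show that the exact threshold depends on that part alone, and we find the minimax regret to second order.

## 1 Introduction

A bandit algorithm that selects radio channels, advertisements or treatments learns from feedback that an opponent may be able to alter. How much alteration it can tolerate depends on the attack model. Three models are relevant here.

- **Budgeted corruption.** The total size of the perturbations is limited, and the regret bounds grow with the budget (Lykouris, Mirrokni, and Paes Leme 2018; Gupta, Koren, and Talwar 2019). These bounds are not sublinear when attacks occur at a constant rate.

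- **Probabilistic unbounded attack.** At each round, with probability $\rho$, the adversary adds an arbitrary and adaptively chosen value to the reward. Guan et al. (2020) proved that two median-based algorithms have logarithmic regret when $\rho$ is below a threshold. For Gaussian arms with variance $\sigma^2$ and minimum gap $\Delta$, their condition is $\rho<\Phi(\frac{\Delta}{4\sigma})-\frac12$.

- **Huber contamination.** With probability $\rho$ the reward is replaced by an arbitrary sample (Huber 1964). Agrawal et al. (2024) gave an asymptotically optimal algorithm for Gaussian arms. They also showed that two arms can be made indistinguishable exactly when $\Delta\le2\sigma\Phi^{-1}(\frac1{2(1-\rho)})$.

Both thresholds on $\rho$ vanish with the gap, which suggests that attacks at a constant rate must cause linear regret on some instances. However, the impossibility proof uses an adversary that *replaces* the reward. An additive adversary can do this only by cancelling the current noise, so it must observe that noise exactly. Knowing the reward distributions and the entire history is not enough. The adversary in the simulations of Guan et al., for example, makes no use of the current noise.

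We therefore ask for the true threshold, and the true cost of the attack, when some or all of the current noise is hidden from the adversary. The attack values remain unbounded and adaptive.

### 1.1 Our Contributions

Let $\alpha=\arcsin\frac{\rho}{1-\rho}$.

- **The threshold is $1/2$ when the noise is hidden.** Our algorithm phase-UCB has logarithmic regret at every gap. The noise laws are symmetric but otherwise unknown. They may differ across arms and need not have any moments. Upper and lower bounds identify $2\alpha/\Delta$ as the critical frequency for a gap $\Delta$ (Theorems 1 and 2).

- **Exact minimax regret, with no price for not knowing the noise.** For noise whose characteristic function decays like $\exp(-b\omega^p)$, we find the minimax regret including its constant. One algorithm matches, for all such laws at once, a lower bound that holds for players who know the law (Theorem 3).

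- **Only the visible noise sets the threshold.** Suppose the adversary sees a component of variance $s^2$ of Gaussian noise. Then logarithmic regret is possible if and only if $\Delta>2s\Phi^{-1}(\frac1{2(1-\rho)})$, however large the hidden component is (Theorem 4). We also find the exact second-order term of the minimax regret (Theorem 5).

- **An analysis of the attacked phase.** Unbounded attack values can make the phase of the observed characteristic function change arbitrarily fast. We prove an intermediate value inequality (Lemma 1) which shows that the phase must still spend a fixed fraction of the frequency range near the values it crosses.

All proofs are in the Supplementary Materials.

### 1.2 Related Works

**Bandits with contaminated rewards.** Regret under contamination was also studied by Niss and Tewari (2020) and Basu, Maillard, and Mathieu (2022). Best arm identification was studied by Altschuler, Brunel, and Malek (2019) and Mukherjee et al. (2021). These works allow the reward to be replaced, so at a fixed attack rate they cannot separate arbitrarily close arms. Their guarantees, like those of Guan et al., cover a stronger adversary than ours. Our results apply to gaps that theirs cannot reach.

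**Mean-shift contamination.** The offline version of our hidden-noise model is called mean-shift contamination. Cai and Jin (2010) estimated a Gaussian mean from the phase of the empirical characteristic function, under smoothness assumptions on the shifts. Kotekal and Gao (2025) removed these assumptions and found the minimax rate up to constants. Diakonikolas et al. (2025) and Kalavasis et al. (2026) gave efficient algorithms in high dimension.

For general noise with a given characteristic function, Diakonikolas et al. (2026) bounded the sample complexity up to polynomial factors through a "Fourier witness". These works are the closest to ours, and our lower bounds follow their method of matching low frequencies. They take the noise law to be given, or to be Gaussian. They do not treat adaptive or partially informed adversaries, and they do not determine exact constants.

**Tools.** The fact that symmetric noise has a real characteristic function was used for finite mixtures by Butucea and Vandekerkhove (2014), and for deconvolution by Delaigle and Hall (2016). Our constants come from two classical objects: the interpolation series behind the Bernstein–Boas inequality (Boas 1954, Chapter 11), and the Beurling–Vaaler approximation of the sign function (Vaaler 1985). Lemma 1 is in the spirit of the approximate intermediate value theorem of Green and Konyagin (2009), with a different statement and proof.

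## 2 Problem Formulation

There are $K\ge2$ arms with means $\mu_i\in[0,A]$. If the noise has no mean, $\mu_i$ denotes the center of symmetry. Let $i^*$ be a best arm, $\mu^*=\mu_{i^*}$, $\Delta_i=\mu^*-\mu_i$, and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. The player knows $A$ and $\rho\in(0,1/2)$.

At round $t$ the player pulls arm $I_t$ and observes
$$X_t=\begin{cases}\mu_{I_t}+V_t+W_t+\eta_t,&\text{with probability }\rho,\\ \mu_{I_t}+V_t+W_t,&\text{with probability }1-\rho.\end{cases}\tag{1}$$
Here $V_t\sim\mathcal N(0,s^2)$ is the *visible noise*, with $s=0$ allowed. The *hidden noise* $W_t$ has law $F_{I_t}$, and $f_i$ denotes the characteristic function of $F_i$. Given the past and $I_t$, the variables $V_t$, $W_t$ and the attack coin are independent with these laws.

The adversary knows the algorithm, the means, the noise laws, the entire past, $I_t$ and $V_t$. It chooses any $\eta_t\in\mathbb R$, possibly at random, without seeing $W_t$. It may choose $\eta_t=0$, so $\rho$ only needs to be an upper bound on the attack probability.

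Let $T_j(t)$ be the number of pulls of arm $j$ up to round $t$. The pseudo-regret is $\bar R_T=\sum_j\Delta_j\mathbb E\,T_j(T)$. We study
$$N_j=\limsup_{T\to\infty}\ \sup_{\text{attacks}}\frac{\mathbb E\,T_j(T)}{\log T},\qquad R_T^*=\inf_{\text{algorithms}}\ \sup_{\mu\in[0,A]^K}\ \sup_{\text{attacks}}\bar R_T .$$
In the definition of $R_T^*$, and in all lower bounds, the algorithm may know the noise laws. Put
$$\beta=\frac{\rho}{1-\rho},\qquad \alpha=\arcsin\beta,\qquad D=2s\,\Phi^{-1}\Big(\frac1{2(1-\rho)}\Big).$$
We assume $A>D$. An algorithm is *uniformly good* if $\sup_{\text{attacks}}\bar R_T=o(T^a)$ for every $a>0$ and every $\mu$ with $\Delta_{\min}>D$.

**Notations.** $\Phi$ is the standard Gaussian CDF, $\mathrm i$ is the imaginary unit, and $|E|$ is Lebesgue measure. For a finite signed measure or a density $\nu$, we write $\|\nu\|_1$ for its total variation norm and $\hat\nu(\omega)=\int e^{\mathrm i\omega x}d\nu(x)$. We fix a decreasing probability density on $[0,\infty)$ and its norm:
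$$w(\omega)=\frac1{(e+\omega)\log^2(e+\omega)},\qquad \|g\|_w^2=\int_0^\infty|g|^2w\,d\omega .$$
If $Y_1,\dots,Y_n$ are the first $n$ observations of arm $i$, then $\varphi_{i,n}(\omega)=\frac1n\sum_{k\le n}e^{\mathrm i\omega Y_k}$. In asymptotic statements, $K$, $A$, $\rho$ and the noise laws are fixed.

## 3 Phase-based Algorithms

In this section the adversary sees none of the current noise.

### 3.1 Algorithm Overview

The median gains nothing from the noise being hidden. By adding a huge value of a fixed sign, the adversary moves the median of a Gaussian arm by nearly $\sigma\Phi^{-1}(\frac1{2(1-\rho)})$. This is as much as it could achieve with full knowledge.

The phase of the characteristic function behaves differently. Up to sampling error,
$$\varphi_{i,n}(\omega)\approx(1-\rho)\,e^{\mathrm i\omega\mu_i}f_i(\omega)\big(1+\beta q(\omega)\big),$$
where $q$ is the characteristic function of the average attack law. The mean rotates this number by $\omega\mu_i$, which grows with $\omega$. The attack rotates it by at most $\alpha$ at every frequency. Symmetric noise only multiplies it by a real number.

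We therefore test whether undoing the rotation puts the data in the double wedge $\Gamma=\{z\in\mathbb C:|\operatorname{Im}z|\le\beta|z|\}$. The confidence set is
$$\mathcal C_i(n,\epsilon)=\Big\{m\in[0,A]:\ \big\|\operatorname{dist}\big(e^{-\mathrm i\omega m}\varphi_{i,n}(\omega),\Gamma\big)\big\|_w\le\epsilon\Big\}.\tag{2}$$
Throughout, an empty confidence set is replaced by $[0,A]$. The set (2) uses no information about $F_i$ and has no bandwidth to tune.

Algorithm 1 applies the usual optimism principle (Auer, Cesa-Bianchi, and Fischer 2002). Algorithm 2 is designed for the worst case, where some arms cannot be separated within the horizon and it pays to randomize among them.

> **Algorithm 1 (phase-UCB).**
> 1. Pull each arm once.
> 2. At round $t>K$, put $n_i=T_i(t-1)$ and pull an arm that maximizes $\max\mathcal C_i\big(n_i,\sqrt{24\log t/n_i}\big)$.

> **Algorithm 2 (phase-MIX), with horizon $T$.**
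> 1. Pull each arm $n_T=\lceil Te^{-\sqrt{\log T}}\rceil$ times. Put $\epsilon_T=\sqrt{24\log T/n_T}$.
> 2. Let $L_i=\min\mathcal C_i(n_T,\epsilon_T)$ and $\tilde D=\frac1T+\max_i\operatorname{diam}\mathcal C_i(n_T,\epsilon_T)$.
> 3. Choose $z$ so that the numbers $p_i=(L_i-z)_+/\tilde D$ sum to one. In each remaining round, pull arm $i$ with probability $p_i$.

### 3.2 Analysis of Regret

**Assumption 1.** *We have $s=0$, and each $F_i$ is symmetric about zero.*

Some restriction on unknown noise is necessary. Otherwise an attacked arm could be read as a clean arm with a different mean.

The main difficulty is that the sign of $f_i$ is unknown, so the phase is known only modulo $\pi$. When $\rho\ge\sqrt2-1$, we have $\alpha\ge\pi/4$, and the adversary can make any wrong candidate $m$ look correct at any one frequency. As $\omega$ grows, the phase of a wrong candidate must pass from one half of $\Gamma$ to the other. With huge attack values, the adversary could try to make this passage on a negligible set of frequencies, or near a zero of $f_i$. The following lemma rules this out.

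**Lemma 1 (Intermediate value inequality).** *Let $k(x)=ax+\int\sin(\xi x)\,dM(\xi)$, where $M$ is a real measure with $\|M\|_1\le B$. Let $k_I$ be the average of $k$ over a bounded interval $I$. Then for every $\zeta>0$,*
$$\big|\{x\in I:|k(x)-k_I|<\zeta\}\big|\ \ge\ |I|\exp\Big(-\frac{\pi}{2\zeta}\Big(\frac{|a||I|}{2}+3B\Big)\Big).$$

The bound does not depend on the support of $M$, which is why it applies to unbounded attacks.

**Theorem 1.** *Suppose Assumption 1 holds, and let $0<\delta<\pi-2\alpha$. There are constants $C>0$ and $\gamma\in(0,1)$, depending only on $\rho$ and $\delta$, with the following property. Define*
$$\mathcal I_j(\tau)=\inf\Big\{\int_Ef_j^2\,w\,d\omega:\ E\subset[0,\tau],\ |E|\ge\gamma\tau\Big\}.$$
*Under every attack, for every $T\ge2$ and every arm with $\Delta_j>0$, phase-UCB satisfies*
$$\mathbb E\,T_j(T)\le\frac{C\log T}{\mathcal I_j\big((2\alpha+\delta)/\Delta_j\big)}+3 .$$
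*In particular, if each $f_j$ is nonzero almost everywhere, then $\bar R_T=\mathcal O(\log T)$ for every $\rho<1/2$ and every vector of means.*

The last condition holds for every symmetric law with an exponential moment, since $f_j$ is then analytic. It also holds for all Gaussian scale mixtures and all symmetric infinitely divisible laws.

The value $1/2$ cannot be improved. At $\rho=1/2$, the adversary can make two arms with the same noise law both look like their equal mixture.

The next theorem shows that the frequency $2\alpha/\Delta$ is critical even for a player who knows the noise.

**Theorem 2.** *Suppose Assumption 1 holds and all arms have the same noise law, with characteristic function $f$.*

*(a) Let $0<\Delta\le A$. If $f$ vanishes on $[2\alpha/\Delta,\infty)$, then every algorithm has $\bar R_T\ge(1-1/K)\Delta T$ for some attack and some instance with $\Delta_{\min}=\Delta$.*

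*(b) Suppose $f$ is continuously differentiable on $(0,\infty)$, and let $0<\delta<2\alpha$. There is $c>0$, depending only on $\rho,\delta,f,A$, such that every uniformly good algorithm satisfies*
$$N_j\ge c\,\bigg(\int_{(2\alpha-\delta)/\Delta_j}^\infty\big(f^2+f'^2\big)\,d\omega\bigg)^{-1}$$
*for every $j\ne i^*$, at every instance with $\Delta_{\min}>0$ and $\mu^*<A$.*

For example, suppose $f$ is nonzero almost everywhere on $[0,\Omega]$ and zero beyond $\Omega$. Then logarithmic regret at gap $\Delta$ is possible if and only if $\Omega\Delta>2\alpha$.

The two theorems also match for noise with a rapidly decaying spectrum.

**Theorem 3.** *Suppose Assumption 1 holds and all arms have the same characteristic function $f$. Assume that $f$ is positive and is continuously differentiable on $(0,\infty)$. Assume also that for some $b,p>0$, as $\omega\to\infty$,*
$$f(\omega)=e^{-(b+o(1))\omega^p},\qquad |f'(\omega)|\le e^{-(b+o(1))\omega^p}.$$

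*(a) As $\Delta_j\to0$, phase-UCB satisfies $N_j\le\exp\big((2b+o(1))(2\alpha/\Delta_j)^p\big)$. Every uniformly good algorithm satisfies the reverse inequality at instances with $\Delta_{\min}>0$ and $\mu^*<A$.*

*(b) As $T\to\infty$,*
$$R_T^*=\Big(1-\frac1K\Big)\big(2\alpha+o(1)\big)\Big(\frac{2b}{\log T}\Big)^{1/p}\,T,$$
*and phase-MIX attains this value.*

Neither algorithm knows $f$, $b$ or $p$. The theorem covers Student noise with $\nu$ degrees of freedom ($p=1$, $b=\sqrt\nu$), standard logistic noise ($p=1$, $b=\pi$), and every symmetric stable law. For Gaussian noise it gives the following.

**Corollary 1.** *Let $s=0$ and $F_i=\mathcal N(0,\sigma^2)$. For every $\rho<1/2$, phase-UCB has $\bar R_T=\mathcal O(\log T)$. It satisfies $N_j=\exp\big((4+o(1))\alpha^2\sigma^2/\Delta_j^2\big)$ at instances with $\Delta_{\min}>0$ and $\mu^*<A$, and this exponent is optimal. Moreover,*
$$R_T^*=\Big(1-\frac1K\Big)\big(2\alpha+o(1)\big)\frac{\sigma T}{\sqrt{\log T}}.$$
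*The minimax expected absolute error for estimating the mean of one arm from $n$ observations is $(\alpha+o(1))\,\sigma/\sqrt{\log n}$.*

The last statement also holds for i.i.d. attacks. It gives the exact constant in the rate of Kotekal and Gao (2025), for the mixture form of their model at a fixed contamination level.

## 4 Deconvolved Median-based Algorithms

We now let the adversary see part of the noise.

### 4.1 Algorithm Overview

Suppose the noise is $\mathcal N(0,\sigma^2)$ and the adversary measures it with an independent Gaussian error. Let $V_t$ be the conditional mean of the noise given this measurement, and let $W_t$ be the remainder. They are independent Gaussians with variances $s^2+u^2=\sigma^2$. The ratio $s/\sigma$ is the correlation between the measurement and the noise.

The player would like to remove $W_t$ by deconvolution and then apply the sign test that underlies the median. The sign function cannot be deconvolved, so we replace it by a band-limited function. This function must stay in $[-1,1]$, since any overshoot gives the adversary more influence.

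Let $J(t)=\pi t(1-|t|)\cot(\pi t)+|t|$ for $0<|t|<1$, with $J(0)=1$ and $J(t)=0$ for $|t|\ge1$. For $\tau\ge2$ define
$$H_\tau(x)=\int_{-\tau}^{\tau}J\Big(\frac\omega\tau\Big)\frac{\sin\omega x}{\pi\omega}\,d\omega,\qquad g_\tau(x)=H_\tau(x)\Big(\frac{\sin(x/\tau^2)}{x/\tau^2}\Big)^2.$$
Vaaler (1985, Lemma 5 and Theorem 6) proved that $|H_\tau|\le1$ on $\mathbb R$. In his notation, $H_\tau(x)=H(\tau x/2\pi)$. Thus $g_\tau$ is odd and integrable, $|g_\tau|\le1$, and $\int g_\tau^2\le\pi\tau^2$. By the Paley–Wiener theorem, $\hat g_\tau$ vanishes outside $[-\tau-1,\tau+1]$.

Define the deconvolved sign statistic and its noise amplification by
$$S_{i,n}(\tau,x)=\frac1{2\pi}\int\hat g_\tau(-\omega)\,e^{u^2\omega^2/2-\mathrm i\omega x}\varphi_{i,n}(\omega)\,d\omega,\qquad \Lambda_\tau=\frac{\tau\,e^{u^2(\tau+1)^2/2}}{\sqrt{w(\tau+1)}}.$$
With $V\sim\mathcal N(0,s^2)$, let $\mathcal C_i(n,\epsilon)$ be the set of $m\in[0,A]$ such that
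$$\big|S_{i,n}(\tau,x)-(1-\rho)\,\mathbb E\,g_\tau(m+V-x)\big|\le\rho+\epsilon\Lambda_\tau\quad\text{for all }\tau\ge2,\ x\in[0,A].\tag{3}$$
Algorithms 1 and 2 with this confidence set are called **dec-med-UCB** and **dec-med-MIX**.

### 4.2 Analysis of Regret

**Assumption 2.** *We have $s>0$ and $F_i=\mathcal N(0,u^2)$ with $u>0$. The player knows $s$ and $u$.*

**Theorem 4.** *Suppose Assumption 2 holds.*

*(a) If $\Delta_{\min}>D$, then dec-med-UCB has $\bar R_T=\mathcal O(\log T)$, uniformly over attacks.*

*(b) If $0<\Delta\le D$, then every algorithm has $\bar R_T\ge(1-1/K)\Delta T$ for some attack and some instance with $\Delta_{\min}=\Delta$.*

*(c) As $\Delta_j\downarrow D$, dec-med-UCB satisfies*
$$N_j\le\exp\Big(\Big(\frac{\pi^2}{3}+o(1)\Big)\frac{u^2}{s^2}\cdot\frac{D}{\Delta_j-D}\Big).$$
*Every uniformly good algorithm satisfies the reverse inequality at instances with $\Delta_{\min}>D$ and $\mu^*<A$.*

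The hidden variance $u^2$ therefore has no effect on the threshold. It affects the cost of approaching the threshold, and it enters the minimax regret at second order.

**Theorem 5.** *Suppose Assumption 2 holds. As $T\to\infty$,*
$$R_T^*=\Big(1-\frac1K\Big)DT\,\bigg(1+\Big(\frac{\pi^2}{3}+o(1)\Big)\frac{u^2}{s^2\log T}\bigg),$$
*and dec-med-MIX attains this expansion.*

## 5 Comparison among Attack Models

The table lists the attack probabilities that permit logarithmic regret for Gaussian arms with total variance $\sigma^2$ and gap $\Delta$.

| The adversary sees | Condition | Threshold at $\Delta=0.2\sigma$ | Source |
|---|---|---|---|
| all of the noise | $\rho<\Phi(\frac{\Delta}{4\sigma})-\frac12$ (sufficient) | 0.020 | Guan et al. (2020) |
| all of the noise | $\rho<1-\frac1{2\Phi(\Delta/2\sigma)}$ (exact) | 0.074 | Agrawal et al. (2024) |
| a part of variance $s^2$ | $\rho<1-\frac1{2\Phi(\Delta/2s)}$ (exact) | 0.406 for $s=0.1\sigma$ | Theorem 4 |
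| none of the noise | $\rho<\frac12$ (exact) | 0.5 | Theorem 1 |

In both of our models, the attacks that give the minimax lower bounds move almost all attacked values of $\mu_{I_t}+V_t$ to a lattice. The lattice is fine enough that the hidden noise conceals it from the player.

## 6 Conclusion

The tolerable probability of an unbounded additive attack depends on how much of the current noise the adversary sees. We found the exact thresholds and minimax constants for hidden noise and for partly visible Gaussian noise. In the first case they are attained without knowledge of the noise law.

Several questions remain. For noise with a polynomially decaying spectrum, Theorems 1 and 2 do not match: for Laplace noise they place the optimal $N_j$ between the orders $\Delta_j^{-3}$ and $\Delta_j^{-4}\log^2(1/\Delta_j)$. The algorithms of Section 4 need both variances. We have also not analyzed running time.

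## References

Agrawal, S.; Mathieu, T.; Basu, D.; and Maillard, O.-A. 2024. CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic corruption. In *ALT*. arXiv:2309.16563.

Altschuler, J.; Brunel, V.-E.; and Malek, A. 2019. Best arm identification for contaminated bandits. *JMLR* 20.

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

Basu, D.; Maillard, O.-A.; and Mathieu, T. 2022. Bandits corrupted by nature: Lower bounds on regret and robust optimistic algorithm. arXiv preprint.

Boas, R. P. 1954. *Entire Functions*. Academic Press.

Butucea, C., and Vandekerkhove, P. 2014. Semiparametric mixtures of symmetric distributions. *Scand. J. Statist.* 41.

Cai, T. T., and Jin, J. 2010. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

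Delaigle, A., and Hall, P. 2016. Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. B* 78.

Diakonikolas, I.; Iakovidis, G.; Kane, D. M.; and Pittas, T. 2025. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.

Diakonikolas, I.; Iakovidis, G.; Kane, D. M.; and Liu, S. 2026. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Garivier, A.; Ménard, P.; and Stoltz, G. 2019. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44.

Green, B., and Konyagin, S. 2009. On the Littlewood problem modulo a prime. *Canad. J. Math.* 61.

Guan, Z.; Ji, K.; Bucci, D. J.; Hu, T. Y.; Palombo, J.; Liston, M.; and Liang, Y. 2020. Robust stochastic bandit algorithms under probabilistic unbounded adversarial attack. In *AAAI*. arXiv:2002.07214.

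Gupta, A.; Koren, T.; and Talwar, K. 2019. Better algorithms for stochastic bandits with adversarial corruptions. In *COLT*.

Huber, P. J. 1964. Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Kalavasis, A.; Kothari, P. K.; Li, S.; and Zampetakis, M. 2026. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.

Kotekal, S., and Gao, C. 2025. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lai, T. L., and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.

Lykouris, T.; Mirrokni, V.; and Paes Leme, R. 2018. Stochastic bandits robust to adversarial corruptions. In *STOC*.

Mukherjee, A.; Tajer, A.; Chen, P.-Y.; and Das, P. 2021. Mean-based best arm identification in stochastic bandits under reward contamination. arXiv:2111.07458.

Niss, L., and Tewari, A. 2020. What you see may not be what you get: UCB bandit algorithms robust to ε-contamination. In *UAI*.

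Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Vaaler, J. D. 1985. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12.

---

# Supplementary Materials

## A Technical Lemmas

We first prove Lemma 1. Lemmas 2 and 3 then serve all the upper bounds, and Lemmas 4 and 5 serve all the lower bounds.

**Proof of Lemma 1.** For $j\ge0$, let $b_j$ be the supremum of $\frac12|k_{U_1}-k_{U_2}|$ over intervals $U\subset I$ of length $2^{-j}|I|$, where $U_1$ and $U_2$ are the halves of $U$.

The term $ax$ contributes $|a||U|/4$ to this quantity. The term $\sin(\xi x)$ contributes at most $\sin^2(y)/y\le\min\{y,1/y\}$, where $y=|\xi||U|/4$. The sum of $\min\{y,1/y\}$ along a geometric progression of ratio $2$ is at most $3$. Integrating against $|M|$ gives
$$\sum_{j\ge0}b_j\le\frac{|a||I|}2+3B.\tag{4}$$

Let $\lambda=\pi/(2\zeta)$ and $\psi(y)=\cos(\lambda y)\mathbf 1\{|y|<\zeta\}$. We claim that for all $y\in\mathbb R$ and $b\ge0$,
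$$\max\Big\{\frac{\psi(y+b)+\psi(y-b)}2,\ \frac{\psi(y)}2\Big\}\ge e^{-\lambda b}\psi(y).\tag{5}$$
This is clear if $|y|\ge\zeta$ or $\lambda b\ge\log2$. Otherwise $\lambda|y\pm b|<3\pi/2$, so $\psi(y\pm b)\ge\cos(\lambda(y\pm b))$. The first entry of the maximum is then at least $\psi(y)\cos\lambda b$. Since $\cos z\ge e^{-z}$ on $[0,1]$, the claim follows.

Let $\Theta(U)$ be the average of $\psi(k-k_I)$ over $U$. Fix $n$, and let $e_n$ be $\lambda$ times the largest oscillation of $k$ on a subinterval of $I$ of length $2^{-n}|I|$. We show by downward induction on $j\le n$ that every interval $U\subset I$ of length $2^{-j}|I|$ satisfies
$$\Theta(U)\ge\exp\Big(-\lambda\sum_{l=j}^{n-1}b_l\Big)\psi(k_U-k_I)-e_n.\tag{6}$$
For $j=n$ this holds because $\psi$ is $\lambda$-Lipschitz. For $j<n$ there are two ways to bound $\Theta(U)$.

- The halves of $U$ have averages $k_U\pm b$ with $0\le b\le b_j$, and $\Theta(U)=\frac12(\Theta(U_1)+\Theta(U_2))$.
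- Sliding a window from $U_1$ to $U_2$ gives an interval $U'\subset U$ of half the length with $k_{U'}=k_U$. Since $\psi\ge0$, we have $\Theta(U)\ge\frac12\Theta(U')$.

Apply the induction hypothesis in both bounds and take the larger one. Then (5) gives (6).

Finally take $j=0$ and let $n\to\infty$. We have $e_n\to0$ because $k$ is continuous, so $\Theta(I)\ge\exp(-\lambda\sum_jb_j)$. The lemma follows from (4) and $\psi(y)\le\mathbf 1\{|y|<\zeta\}$. ∎

**Lemma 2 (Concentration).** *For each arm $i$, each $n\ge1$ and each $\epsilon>0$, there is an event $\mathcal E_i(n,\epsilon)$ of probability at least $1-2e^{-n\epsilon^2/8}$ on which the following holds. If arm $i$ is pulled at least $n$ times, then $\|\varphi_{i,n}-\bar\varphi\|_w\le\epsilon$, where*
$$\bar\varphi(\omega)=e^{\mathrm i\omega\mu_i}f_i(\omega)\big((1-\rho)e^{-s^2\omega^2/2}+\rho\,\hat Q(\omega)\big)\tag{7}$$
*for some random probability measure $Q$.*

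**Proof.** Let $\mathcal G_t$ be generated by the past and $I_t$. Let $Q_t$ be the conditional law of $V_t+\eta_t$ given $\mathcal G_t$ and an attack at round $t$. The hidden noise is conditionally independent of $V_t$, $\eta_t$ and the coin. Hence, on $\{I_t=i\}$, the function $\mathbb E[e^{\mathrm i\omega X_t}\mid\mathcal G_t]$ has the form (7) with $Q=Q_t$.

Let $t_k$ be the round of the $k$th pull of arm $i$, which is a stopping time for $(\mathcal G_t)$. Put $\xi_k=e^{\mathrm i\omega X_{t_k}}-\mathbb E[e^{\mathrm i\omega X_{t_k}}\mid\mathcal G_{t_k}]$, with $\xi_k=0$ if $t_k=\infty$. These are martingale differences in $L^2(w)$ with $\|\xi_k\|_w\le2$.

By Pinelis (1994, Theorem 3.5), martingale differences of norm at most $c$ in a separable Hilbert space satisfy $\mathbb P(\|\sum_{k\le n}\xi_k\|\ge x)\le2e^{-x^2/(2nc^2)}$. Take $x=n\epsilon$ and $Q=\frac1n\sum_{k\le n}Q_{t_k}$. ∎

The sets defined by (2) and (3) are closed. We call such a confidence rule *valid* if $\mu_i$ satisfies its defining constraints on $\mathcal E_i(n,\epsilon)$. We say that a level $r>0$ *resolves* $\Delta$ for arm $i$ if $\operatorname{diam}\mathcal C_i(n,\epsilon)<\Delta$ on $\mathcal E_i(n,\epsilon)$ for all $n$ and all $\epsilon\le r$.

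**Lemma 3 (From confidence sets to regret).** *Suppose the confidence rule is valid.*

*(a) If $r$ resolves $\Delta_j>0$ for arm $j$, then Algorithm 1 has $\mathbb E\,T_j(T)\le24r^{-2}\log T+3$.*

*(b) If $\epsilon_T$ resolves $\Delta$ for every arm, then Algorithm 2 has $\bar R_T\le(1-1/K)\Delta T+KA(n_T+2)+1$.*

**Proof.** (a) Call a round $t>K$ bad if $\mathcal E_i(n,\sqrt{24\log t/n})$ fails for some $n<t$ and some $i\in\{j,i^*\}$. This has probability at most $4t^{-2}$. The expected number of bad rounds is therefore at most $\sum_{t\ge3}4t^{-2}<2$.

Suppose arm $j$ is pulled at a round $t>K$ that is not bad. Then $\max\mathcal C_j\ge\max\mathcal C_{i^*}\ge\mu^*$ and $\mu_j\in\mathcal C_j$, so $\operatorname{diam}\mathcal C_j\ge\Delta_j$. Hence $T_j(t-1)<24r^{-2}\log T$. Counting the initial pull, there are at most $24r^{-2}\log T+1$ such pulls.

(b) With probability at least $1-2KT^{-3}$, all the events $\mathcal E_i(n_T,\epsilon_T)$ hold. Then $L_i\le\mu_i\le L_i+\tilde D$ for every $i$, and $\tilde D\le\Delta+1/T$.

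By the definition of $p$, we have $L_{i^*}-p_{i^*}\tilde D\le z$ and $\sum_jp_jL_j=z+\tilde D\sum_jp_j^2$. The expected regret of a round after exploration is therefore at most
$$\sum_{j\ne i^*}p_j(L_{i^*}+\tilde D-L_j)=L_{i^*}-p_{i^*}\tilde D+\tilde D-\sum_jp_jL_j\le\tilde D\Big(1-\sum_jp_j^2\Big)\le\tilde D\Big(1-\frac1K\Big).$$
Exploration costs at most $KAn_T$, and the failure event costs at most $2KA$. ∎

We will use that $\epsilon_T^2=T^{-1+o(1)}$ and that $n_T=o(T/\log^aT)$ for every $a>0$.

In the next two lemmas, all arms have the same symmetric hidden law $F$, with characteristic function $f$. A *$d$-pair* consists of two memoryless attacks, one on an arm of mean $m$ and one on an arm of mean $m+d$. We write $P_-$ and $P_+$ for the resulting observation laws. By translation, a pair can be used at any $m$.

**Lemma 4 (Construction of attacks).** *Let $\nu$ be a real measure with $\kappa:=1-\|\nu\|_1/(2\beta)\ge0$. Suppose that*
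$$Z(\omega):=2\mathrm i\sin(\omega d/2)\,e^{-s^2\omega^2/2}-\hat\nu(\omega)$$
*vanishes on $[-\tau,\tau]$, where $\tau>0$. Then there is a $d$-pair with the following properties.*

*(a) If $fZ\equiv0$, then $P_-=P_+$.*

*(b) Suppose $\kappa>0$, $f$ is continuously differentiable on $(0,\infty)$, and $Z$ is bounded by $L$ and $L$-Lipschitz. Then*
$$\mathrm{KL}(P_-\|P_+)\le\frac{C_FL^2}{\rho\kappa}\int_\tau^\infty(f^2+f'^2)\,d\omega,$$
*where $C_F$ depends only on $F$.*

**Proof.** Take the means to be $\pm d/2$, and let $G_\pm$ be the law of $V\pm d/2$. Since $Z(0)=0$, the positive and negative parts $\nu^+$ and $\nu^-$ both have mass $\|\nu\|_1/2$. With $\mathsf C$ the standard Cauchy law,
$$Q_+=\nu^-/\beta+\kappa\mathsf C\qquad\text{and}\qquad Q_-=\nu^+/\beta+\kappa\mathsf C$$
are probability measures.

When it attacks, the adversary draws $Y\sim Q_\pm$ and sets $\eta=Y-(V\pm d/2)$. Then $P_\pm=F*((1-\rho)G_\pm+\rho Q_\pm)$. Hence $P_+-P_-=(1-\rho)F*(G_+-G_--\nu)$ has Fourier transform $(1-\rho)fZ$. This proves (a).

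For (b), we may assume that the integral is finite. Then $f\in L^2$, so $P_\pm$ have densities $p_\pm$. Since $1+(x-y)^2\le2(1+x^2)(1+y^2)$, the Cauchy component gives $p_+(x)\ge c_F\rho\kappa/(1+x^2)$ with $c_F>0$. Bounding KL by the chi-square divergence and using Plancherel's theorem,
$$\mathrm{KL}(P_-\|P_+)\le\frac1{c_F\rho\kappa}\int(1+x^2)(p_+-p_-)^2dx\le\frac1{2\pi c_F\rho\kappa}\int\big(|fZ|^2+|(fZ)'|^2\big)d\omega .$$
The last integrand vanishes on $(-\tau,\tau)$. Almost everywhere else it is at most $3L^2(f^2+f'^2)$. ∎

For $s>0$, put $\Psi(d)=2\Phi(\frac d{2s})-1$. Then $\Psi(D)=\beta$ and $\|G_+-G_-\|_1=2\Psi(d)$. Taking $\nu=G_+-G_-$ in Lemma 4(a) shows that
$$\text{for every }0<d\le D\text{ there is a }d\text{-pair with }P_-=P_+.\tag{8}$$

**Lemma 5 (From attacks to regret).** *Consider a $d$-pair with $d\le A$ and $\mathrm{KL}(P_-\|P_+)\le\Xi$.*

*(a) Every algorithm has $\bar R_T\ge dT\big(1-1/K-\sqrt{T\Xi/2}\big)$ for some attack and some instance with $\Delta_{\min}=d$.*

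*(b) Suppose $\Delta_{\min}>D$, $j\ne i^*$, and $\Delta_j<d\le A-\mu_j$. Then every uniformly good algorithm has $N_j\ge1/\Xi$.*

**Proof.** (a) Under $\mathbb P_0$, let every arm have mean $0$ and observation law $P_-$. Under $\mathbb P_i$, change arm $i$ to mean $d$ and law $P_+$. The chain rule and Pinsker's inequality give
$$\mathbb E_iT_i(T)\le\mathbb E_0T_i(T)+T\sqrt{T\Xi/2}.$$
Choose $i$ with $\mathbb E_0T_i(T)\le T/K$.

(b) Define a second instance by $\mu_j'=\mu_j+d$ and $\mu_i'=(\mu_i-D)_+$ for $i\ne j$. Since $\mu^*>D$, arm $j$ is best in this instance by a margin of $\mu_j+d-(\mu^*-D)>D$.

By (8), each arm $i\neq j$ can be attacked so that its observation law is the same in both instances. When $s=0$, these arms need no attack. Use the given pair on arm $j$.

The standard change of measure (Lai and Robbins 1985; Garivier, Ménard, and Stoltz 2019) gives
$$\Xi\cdot\mathbb E\,T_j(T)\ge\Big(1-\frac{\mathbb E\,T_j(T)}T\Big)\log\frac{T}{T-\mathbb E'T_j(T)}-\log2 .$$
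For a uniformly good algorithm, the right side is at least $(1-o(1))\log T$. ∎

## B Proof of Theorem 1

Put $\zeta=\delta/5$ and $B=-\log(1-\beta)$, and define
$$\gamma=\frac\zeta{14}\exp\Big(-\frac\pi4-\frac{3\pi B}{2\zeta}\Big),\qquad c_1=\frac{(1-2\rho)^2\sin^2\zeta}{9}.$$
We prove that the rule (2) is valid, and that
$$\text{if }\tau=\frac{2\alpha+\delta}\Delta\text{ and }\mathcal I_j(\tau)>0,\text{ then }\sqrt{c_1\mathcal I_j(\tau)}\text{ resolves }\Delta\text{ for arm }j.\tag{9}$$
Fix an arm, drop its index, and work on the event $\mathcal E(n,\epsilon)$.

**Validity.** By (7), $\bar\varphi=(1-\rho)e^{\mathrm i\omega\mu}f\cdot(1+\beta\hat Q)$. The last factor lies in the disc of radius $\beta$ around $1$. Hence its argument $\theta(\omega)$ satisfies $|\theta|\le\alpha$, and $|\bar\varphi|\ge(1-2\rho)|f|$.

Since $f$ is real, $e^{-\mathrm i\omega\mu}\bar\varphi(\omega)\in\Gamma$ for every $\omega$. Distance to $\Gamma$ is $1$-Lipschitz, so $\mu$ satisfies the constraint in (2). For the same reason,
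$$\big\|\operatorname{dist}(e^{-\mathrm i\omega m}\bar\varphi,\Gamma)\big\|_w\le2\epsilon\qquad\text{for all }m\in\mathcal C.\tag{10}$$

**The form of the phase.** The power series of the logarithm gives $\log(1+\beta\hat Q)=\hat M$, where
$$M=\sum_{l\ge1}\frac{(-1)^{l-1}\beta^l}{l}\,Q^{*l}.$$
This is a real measure with $\|M\|_1\le B$. Taking imaginary parts, $\theta(\omega)=\int\sin(\xi\omega)\,dM(\xi)$.

**Finding crossings.** Let $m=\min\mathcal C$ and $m'=\max\mathcal C$, so that $m\le\mu\le m'$. Suppose $d=m'-m\ge\Delta$. Use the variable $x=d\omega\in[0,X]$, where $X=d\tau\ge2\alpha+5\zeta$. Define
$$k_1(x)=\frac{\mu-m}d\,x+\theta(x/d),\qquad k_2(x)=\frac{m'-\mu}d\,x-\theta(x/d).$$
Modulo $\pi$, the arguments of $e^{-\mathrm i\omega m}\bar\varphi$ and $e^{-\mathrm i\omega m'}\bar\varphi$ are $k_1$ and $-k_2$. Both linear coefficients lie in $[0,1]$, and $k_1+k_2=x$.

Call an interval $[y,y+\zeta]$ a *crossing* if the average of $k_1$ or of $k_2$ over it lies in $\alpha+2\zeta+\pi\mathbb Z$. The two averages are continuous in $y$, and their sum is $y+\zeta/2$. This has two consequences.

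- At $y=0$, both averages are at most $\alpha+\zeta/2$. At $y=2\alpha+4\zeta$, one of them exceeds $\alpha+2\zeta$. So $[0,2\alpha+5\zeta]$ contains a crossing.
- When $y$ increases by $2\pi$, one of the averages increases by at least $\pi$. So every interval of length $2\pi+\zeta$ contains a crossing.

Thus $[0,X]$ contains at least $\max\{1,\lfloor X/(2\pi+\zeta)\rfloor\}\ge X/14$ crossings with disjoint interiors.

**Bounding the diameter.** Apply Lemma 1 to each crossing and return to the variable $\omega$. We obtain a set $E\subset[0,\tau]$ with $|E|\ge\gamma\tau$, at each point of which $k_1$ or $k_2$ lies in $(\alpha+\zeta,\alpha+3\zeta)+\pi\mathbb Z$.

Because $4\zeta\le\pi-2\alpha$, such an angle is at distance at least $\alpha+\zeta$ from $\pi\mathbb Z$. So at each $\omega\in E$, one of $e^{-\mathrm i\omega m}\bar\varphi$ and $e^{-\mathrm i\omega m'}\bar\varphi$ is at distance at least $(1-2\rho)|f|\sin\zeta$ from $\Gamma$. Adding the squares of (10) for $m$ and $m'$ gives
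$$8\epsilon^2\ge(1-2\rho)^2\sin^2\zeta\int_Ef^2w\,d\omega\ge9c_1\mathcal I(\tau).$$
This is impossible when $0<\epsilon^2\le c_1\mathcal I(\tau)$, which proves (9).

**Bounding the regret.** Lemma 3(a) now gives the stated bound with $C=24/c_1$. If $f_j\ne0$ almost everywhere on $[0,\tau]$, choose $a>0$ with $|\{\omega\in[0,\tau]:|f_j|<a\}|\le\gamma\tau/2$. Then $\mathcal I_j(\tau)\ge a^2w(\tau)\gamma\tau/2>0$. ∎

## C Proof of Theorem 2

**The lattice measure.** Let $a=d/2$, and suppose $0<a\tau<\pi/2$. Let $h$ be the $4\tau$-periodic function with $h(y)=\sin(a(\tau-|y|))$ for $|y|\le2\tau$. It is $a$-Lipschitz, and $h(y+2\tau)=-h(y)$. Its Fourier series therefore has the form
$$h(y)=\sum_{l\in\mathbb Z,\ l\text{ odd}}h_l\,e^{\mathrm ix_ly},\qquad x_l=\frac{l\pi}{2\tau}.$$
On one period, $h''+a^2h=-2a\cos(a\tau)(\boldsymbol\delta_0-\boldsymbol\delta_{2\tau})$ in the sense of distributions, where $\boldsymbol\delta_x$ is a unit mass at $x$. Comparing coefficients gives
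$$h_l=\frac{a\cos a\tau}{\tau(x_l^2-a^2)}>0,\qquad\text{and hence}\qquad\sum_lh_l=h(0)=\sin a\tau .$$

Define $\nu=2\sum_{l\text{ odd}}(-1)^{(l-1)/2}h_l\,\boldsymbol\delta_{x_l}$. Then $\hat\nu(\omega)=2\mathrm i\,h(\omega-\tau)$, which equals $2\mathrm i\sin a\omega$ for $|\omega|\le\tau$. Since $s=0$, the function $Z$ of Lemma 4 vanishes on $[-\tau,\tau]$. It is bounded by $4$ and is $2d$-Lipschitz. Finally $\|\nu\|_1=2\sin(d\tau/2)$, so
$$\kappa=1-\frac{\sin(d\tau/2)}{\sin\alpha}.\tag{11}$$

**Part (a).** Take $d=\Delta$ and $\tau=2\alpha/\Delta$. Then $\kappa=0$ and $fZ\equiv0$. Apply Lemmas 4(a) and 5(a).

**Part (b).** Take $\tau=(2\alpha-\delta)/\Delta_j$, and choose $d$ with
$$\Delta_j<d\le\min\{A-\mu_j,\ (2\alpha-\delta/2)/\tau\}.$$
By (11), $\kappa\ge1-\sin(\alpha-\delta/4)/\sin\alpha>0$. Apply Lemma 4(b) with $L=\max\{4,2A\}$, and then Lemma 5(b). ∎

## D Proof of Theorem 3 and Corollary 1

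Fix a small $\delta>0$. The assumptions on $f$ give, as $\tau\to\infty$,
$$\mathcal I_j(\tau)\ge\gamma\tau w(\tau)\min_{[0,\tau]}f^2=e^{-(2b+o(1))\tau^p},\qquad\int_\tau^\infty(f^2+f'^2)\,d\omega\le e^{-(2b+o(1))\tau^p}.\tag{12}$$

**Part (a).** Insert (12) into Theorems 1 and 2(b). Let $\Delta_j\to0$ and then $\delta\to0$. The algorithm does not depend on $\delta$.

**Upper bound in (b).** Choose $\tau$ by $2b\tau^p=(1-\delta)\log T$. By (12), $c_1\mathcal I_j(\tau)\ge T^{-1+\delta-o(1)}$, which exceeds $\epsilon_T^2$ for large $T$. By (9), $\epsilon_T$ resolves $(2\alpha+\delta)/\tau$. Lemma 3(b) gives
$$\bar R_T\le\Big(1-\frac1K\Big)\frac{(2\alpha+\delta)T}\tau+\mathcal O(n_T),$$
uniformly over means and attacks.

**Lower bound in (b).** Choose $\tau$ by $2b\tau^p=(1+\delta)\log T$, and let $d=(2\alpha-\delta)/\tau$. By (11), (12) and Lemma 4(b), there is a $d$-pair with $\mathrm{KL}\le T^{-1-\delta+o(1)}$. Lemma 5(a) gives $R_T^*\ge(1-1/K-o(1))\,dT$. Letting $\delta\to0$ in both bounds proves (b).

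**Corollary 1.** The regret statements follow from Theorem 1 and from Theorem 3 with $p=2$ and $b=\sigma^2/2$.

For estimation, repeat the two choices of $\tau$ above with $n$ in place of $T$. The midpoint of $\mathcal C(n,\sqrt{24\log n/n})$ has error at most $(2\alpha+\delta)/(2\tau)$ with probability at least $1-2n^{-3}$. Otherwise its error is at most $A$.

Conversely, under the two members of the $d$-pair, the expected absolute errors of any estimator sum to at least $d\,(1-\mathrm{TV}(P_-^{\otimes n},P_+^{\otimes n}))=(1-o(1))d$. Let $\delta\to0$. ∎

## E Proof of Theorems 4 and 5

Put $c_0=\pi^2/(3s^2)$ and
$$\Psi_\tau(d)=\Psi(d)-\frac{c_0\,d\,\Psi'(d)}{\tau^2}.$$
Since $\Psi'$ is bounded below by a positive constant on $[0,A]$, the function $\Psi_\tau$ is increasing there for large $\tau$. For fixed $c>0$, let $d_\tau(c)=D(1+c/\tau^2)$. Taylor's formula gives
$$\Psi_\tau(d_\tau(c))=\beta+\frac{(c-c_0)D\,\Psi'(D)}{\tau^2}+\mathcal O(\tau^{-4}).\tag{13}$$
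We show that the same function $\Psi_\tau$ governs both the test and the attack. All error terms below are uniform in $d\in[0,A]$.

**Validity of (3).** Replace $\varphi_{i,n}$ by the function $\bar\varphi$ of (7) in the definition of $S_{i,n}(\tau,x)$. By Fourier inversion, the result is
$$(1-\rho)\,\mathbb E\,g_\tau(\mu_i+V-x)+\rho\int g_\tau(\mu_i+y-x)\,dQ(y).$$
The second term lies in $[-\rho,\rho]$. By Plancherel's theorem, $\int_0^\infty|\hat g_\tau|^2\le\pi^2\tau^2$. On $\mathcal E_i(n,\epsilon)$, the Cauchy–Schwarz inequality therefore bounds the effect of the replacement by
$$\frac1\pi\int_0^{\tau+1}|\hat g_\tau|\,e^{u^2\omega^2/2}\,|\varphi_{i,n}-\bar\varphi|\,d\omega\le\epsilon\Lambda_\tau .$$
This holds for all $\tau$ and $x$ at once, so $\mu_i$ satisfies (3).

**The test.** For $V\sim\mathcal N(0,s^2)$,
$$\mathbb E\,H_\tau(V+d/2)=\int J\Big(\frac\omega\tau\Big)\frac{\sin(\omega d/2)}{\pi\omega}e^{-s^2\omega^2/2}d\omega .$$
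We have $J(t)=1-\pi^2t^2/3+\mathcal O(|t|^3)$ uniformly on $\mathbb R$. We also have the Gaussian identities
$$\int\frac{\sin(\omega d/2)}{\pi\omega}e^{-s^2\omega^2/2}d\omega=\Psi(d),\qquad\int\frac{\omega\sin(\omega d/2)}{\pi}e^{-s^2\omega^2/2}d\omega=\frac{d\,\Psi'(d)}{s^2}.$$
Since $|g_\tau(x)-H_\tau(x)|\le x^2/(3\tau^4)$, it follows that
$$\mathbb E\,g_\tau(V+d/2)=\Psi_\tau(d)+\mathcal O(\tau^{-3}).\tag{14}$$

Suppose that $m$ and $m+d$ both satisfy (3). Subtract their constraints at $x=m+d/2$. Since $g_\tau$ is odd and $V$ is symmetric, this gives
$$\mathbb E\,g_\tau(V+d/2)\le\beta+2\epsilon\Lambda_\tau .$$
Compare this with (13) and (14), using the monotonicity of $\Psi_\tau$. For every $c>c_0$, there is $c'>0$ such that for all large $\tau$,
$$r_\tau:=\frac{c'}{\tau^2\Lambda_\tau}\ \text{ resolves }\ d_\tau(c),\qquad\text{and}\qquad r_\tau^2=e^{-(1+o(1))u^2\tau^2}.\tag{15}$$

**The attack.** Let $h$ now denote the density of $G_+-G_-$, so that $\hat h(\omega)=2\mathrm i\sin(\omega d/2)e^{-s^2\omega^2/2}$. The function $h$ is odd and is nonnegative on $[0,\infty)$. It satisfies $\int_0^\infty h=\Psi(d)$ and $h'(0)=d\,\Psi'(d)/s^2$.

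Fix a smooth even function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define $h_1$ by $\hat h_1(\omega)=\hat h(\omega)\chi(\omega/\sqrt\tau)$, and let $h_2=h-h_1$. The function $\hat h_2$ vanishes for $|\omega|\le\sqrt\tau/2$, and it and its second derivative have Gaussian decay. Hence $(1+x^2)|h_2(x)|=\mathcal O(e^{-c_2\tau})$ uniformly in $x$, for some $c_2>0$.

With $\ell=2\pi/(\tau+\sqrt\tau)$, define
$$\nu=\ell\sum_{l\in\mathbb Z}h_1(l\ell)\,\boldsymbol\delta_{l\ell}+h_2(x)\,dx .$$
Poisson summation gives
$$Z(\omega)=\hat h(\omega)-\hat\nu(\omega)=-\sum_{l\ne0}\hat h_1\big(\omega+l(\tau+\sqrt\tau)\big).$$
This vanishes on $[-\tau,\tau]$. The summands have disjoint supports, so $Z$ and $Z'$ are bounded uniformly in $\tau\ge2$ and $d\le A$.

By the bound on $h_2$ and the Euler–Maclaurin formula,
$$\frac{\|\nu\|_1}2\le\ell\sum_{l\ge1}h(l\ell)+\mathcal O(e^{-c_2\tau})=\Psi(d)-\frac{\ell^2}{12}h'(0)+\mathcal O(\tau^{-4})=\Psi_\tau(d)+\mathcal O(\tau^{-5/2}).$$
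If $0<c<c_0$ and $d=d_\tau(c)$, then (13) shows that $\kappa$ is at least a positive multiple of $\tau^{-2}$ for large $\tau$. Lemma 4(b) then gives
$$\text{a }d_\tau(c)\text{-pair with }\ \mathrm{KL}(P_-\|P_+)\le e^{-(1+o(1))u^2\tau^2}.\tag{16}$$

**Proof of Theorem 4.** For (a), fix $c>c_0$ and choose $\tau$ so large that (15) holds and $d_\tau(c)\le\Delta_{\min}$. Then apply Lemma 3(a). Part (b) follows from (8) and Lemma 5(a).

For the upper bound in (c), fix $c>c_0$ and let $\tau^2=cD/(\Delta_j-D)$, so that $d_\tau(c)=\Delta_j$. By (15) and Lemma 3(a), $N_j\le e^{(1+o(1))u^2\tau^2}$ as $\Delta_j\downarrow D$. Let $c\downarrow c_0$.

For the lower bound, fix $0<c<c_0$ and $\delta>0$. Choose $d\in(\Delta_j,A-\mu_j]$ with $d-D\le(1+\delta)(\Delta_j-D)$, and let $\tau^2=cD/(d-D)$. By (16) and Lemma 5(b), $N_j\ge e^{(1+o(1))u^2\tau^2}$. Let $c\uparrow c_0$ and $\delta\downarrow0$. ∎

**Proof of Theorem 5.** Fix $\delta\in(0,1)$. For the upper bound, take $c>c_0$ and $u^2\tau^2=(1-\delta)\log T$. For large $T$ we have $\epsilon_T\le r_\tau$. By (15) and Lemma 3(b), dec-med-MIX satisfies
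$$\bar R_T\le\Big(1-\frac1K\Big)DT\Big(1+\frac{c\,u^2}{(1-\delta)\log T}\Big)+o\Big(\frac T{\log T}\Big),$$
uniformly over means and attacks.

For the lower bound, take $0<c<c_0$ and $u^2\tau^2=(1+\delta)\log T$. By (16) and Lemma 5(a),
$$R_T^*\ge\Big(1-\frac1K-T^{-\delta/2+o(1)}\Big)DT\Big(1+\frac{c\,u^2}{(1+\delta)\log T}\Big).$$
Letting $c\to c_0=\pi^2/(3s^2)$ and $\delta\to0$ in both bounds completes the proof. ∎
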